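\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Exact Local Convergence Order of Zero-Residual Least Squares over a Network, and a Diffusion Gauss-Newton Strategy That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many communication rounds a network needs to solve a zero-residual nonlinear least squares problem from a good initial guess. Each node holds a residual with Lipschitz Jacobian and evaluates it once per round. Only the network as a whole has to identify the parameter. The links may be directed and time-varying, provided that information can cross the network in a bounded number of rounds. We give a combinatorial recursion that equals the minimax number of rounds up to an additive constant, for every such network, every node and every accuracy. On a fixed network the best order of convergence per round is therefore exactly $2^{1/\gamma}$, where $\gamma$ is the value of a mean-payoff game defined by the graph and by the Jacobian at the solution. The lower bound covers randomized algorithms with unlimited messages. The upper bound is attained by one diffusion Gauss-Newton (GN) strategy, whose nodes are anonymous, know nothing about the network, and choose their combination weights by maximizing a determinant. They need bounds on the initial error, the Lipschitz constant and the noise. With bounded noise the same round count holds down to the noise level. The guaranteed convergence radius and noise level are, up to an arbitrarily small loss, those of the classical bound for centralized GN.
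\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Gauss-Newton method is the standard tool for nonlinear least squares (NLLS) problems such as localization and power system state estimation. When the measurements are consistent, each iteration doubles the number of correct digits. In a network the rows of the Jacobian belong to different nodes and travel one hop per round, so it is not clear how much of this speed can be kept.

Wu, Xiong and Tan \cite{wu} studied a diffusion GN strategy in which each node averages the estimates of its neighbors and inverts the normal matrix of its neighborhood. They asked when it converges and what cooperation contributes. They proposed conditions on the initial guess, the step size and the connectivity, and named the adaptive fusion of estimates as future work. We do not use their conclusions. Their analysis requires the normal matrix of a single row to be nonsingular, which forces a scalar parameter. Its last step also needs two roots of opposite signs from a quadratic whose roots have a positive product.

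Other distributed methods either converge linearly or spend many rounds on one Newton step. The first group includes Newton-Raphson consensus \cite{nrc} and projection methods for linear equations \cite{mou}. In the second group, gossip-based GN \cite{li} and recent regularized Newton methods \cite{hu,agafonov} run an inner consensus loop, and the superlinear rate of \cite{hu} counts outer iterations. The method of \cite{zhang} floods labeled gradients and Hessians over a fixed network of $N$ nodes and doubles its digits every $N-1$ or more rounds. The papers \cite{nrc,hu,agafonov,zhang} treat convex sums whose terms need not share a minimizer, which we do not. To our knowledge, the best possible order on a given network has not been determined, even for consistent equations.

This paper answers both questions of \cite{wu} for problems with Lipschitz Jacobians and zero or bounded noise, on networks that can be crossed in $D$ rounds.
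\begin{itemize}
\item With optimized weights, the classical sufficient condition for centralized GN, with any positive margin, is also sufficient for diffusion. No step size or spectral gap appears (Theorem 1).
\item The same strategy reaches accuracy $\varepsilon$ within a constant number of rounds of an explicit combinatorial time (Theorem 2). In the worst case, no algorithm with one evaluation per node and round beats this time by more than a constant (Theorem 3). Neither constant depends on $\varepsilon$.
\item On a fixed network this time is $\gamma\log_2\log_2(1/\varepsilon)+O(1)$, with a min-max formula for $\gamma$ (Theorem 4). For example, a line of five or more generic scalar sensors estimating three parameters has optimal order $2^{3/4}$. Joining its two ends raises the order to $2$, however long the line is.
\end{itemize}

The ingredients of the algorithm are classical. Convex combinations of quadratic constraints come from set-membership estimation \cite{schweppe}, where linearization errors are also treated as bounded noise \cite{scholte}. Optimized weights are used in covariance intersection \cite{julier}, which was combined with diffusion in \cite{huxie}. Our weights solve a determinant maximization problem \cite{maxdet}, whose optimality condition is of Kiefer-Wolfowitz type \cite{kw}. A monotone objective that forces agreement also underlies constraints consensus \cite{nb}. The lower bound follows the oracle approach of \cite{ny}; see \cite{ass} for a centralized $\log\log(1/\varepsilon)$ bound and \cite{scaman} for bounds based on propagation delay. What is new is the exact round count, and the fact that a greedy local choice of weights attains it on all these networks at once.

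\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. Subscripts $k,l,u$ refer to nodes and superscripts $i,j$ to time. The \emph{matrix} of a quadratic function $x^TQx-2b^Tx+c$ is $Q$. All computations are exact.

\section{Description of the optimally fused diffusion Gauss-Newton solution}
\subsection{Centralized solution}
Node $k\in\mathcal N=\{1,\dots,N\}$ holds a differentiable scalar or vector residual $f_k$ on $\mathbb R^M$, with Jacobian $F_k$. The network estimates a parameter $x^*$ that makes $\sum_k\|f_k(x)\|^2$ zero or small.

\textbf{Assumption 1.} There are constants $\delta\ge0$ and $\omega,R_0,s>0$ with the following properties.

(1) For every $k$, $\|f_k(x^*)\|\le\delta$, and the initial guess satisfies $\|x_k^0-x^*\|\le R_0$.

(2) Every $F_k$ is $\omega$-Lipschitz on the closed ball of radius $R_0$ around $x^*$.

(3) The matrices $A_k\triangleq F_k(x^*)$ satisfy $\sum_k\pi_kA_k^TA_k\succeq s^2I$ for some probability vector $\pi$.

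Let $y_1,\dots,y_N$ lie within distance $R\le R_0$ of $x^*$. Taylor's formula gives
\begin{equation}\label{taylor}
\|f_k(y_k)+F_k(y_k)(x^*-y_k)\|\le\beta(R)\triangleq\delta+\tfrac12\omega R^2 .
\end{equation}
If $\omega R<s$, the triangle inequality gives
\begin{equation}\label{rank}
\sum_k\pi_kF_k^T(y_k)F_k(y_k)\succeq(s-\omega R)^2I .
\end{equation}
Hence one centralized GN step with weights $\pi$ turns an error bound $R$ into $\beta(R)/(s-\omega R)$. Ordinary GN corresponds to uniform $\pi$.

Fix a margin $\theta\in(0,1]$. We call $R>0$ \emph{admissible} if this bound contracts by the factor $1+\theta$, that is,
\begin{equation}\label{adm}
(1+\theta)\beta(R)\le R(s-\omega R).
\end{equation}
The admissible radii form an interval. For $\delta=0$ it is
\[
0<R\le\frac{2s}{(3+\theta)\omega}.
\]
As $\theta\to0$ this becomes the classical radius $2s/(3\omega)$, which is sharp for Newton's method \cite{tw}. For small $\delta>0$ the lower end of the interval is $(1+\theta)\delta/s+O(\delta^2)$. We call it the noise level.

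\subsection{Diffusion Gauss-Newton with optimal fusion}
In round $i$, node $k$ hears a set $\mathcal N_k^i$ of nodes that contains $k$. Put $n=M/\theta$ and $\nu=n+M$. For $Q\succ0$ define
\begin{equation}\label{psi}
\Psi(Q)\triangleq\max_{0<\lambda<\lambda_{\min}(Q)}\big[n\ln\lambda+\ln\det(Q-\lambda I)\big],
\end{equation}
and put $\Psi(Q)=-\infty$ for singular $Q$.

Node $k$ stores an estimate $x_k^i$, a radius $R_k^i$, and a quadratic $q_k^i$ with matrix $Q_k^i$. Initially $R_k^0=R_0$ and $q_k^0(x)=\|x-x_k^0\|^2/R_0^2$. Round $i$ has three steps.

\emph{Linearization.} The node forms its GN model, divided by the square of its error bound:
\begin{equation}\label{lin}
p_k^i(x)=\frac{\|f_k(x_k^i)+F_k(x_k^i)(x-x_k^i)\|^2}{\beta(R_k^i)^2}.
\end{equation}
It broadcasts $p_k^i$, $q_k^i$, $x_k^i$ and $R_k^i$.

\emph{Aggregation.} The node sets
\begin{equation}\label{fuse}
q_k^{i+1}=\sum_{l\in\mathcal N_k^i}\big(c_{kl}^i\,q_l^i+\tilde c_{kl}^i\,p_l^i\big).
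\end{equation}
The weights are nonnegative, sum to one, and maximize $\Psi(Q_k^{i+1})$. Ties are broken arbitrarily.

\emph{GN update.} Let $\mathcal X_k^{i+1}$ minimize $q_k^{i+1}$. The new pair $(x_k^{i+1},R_k^{i+1})$ is one of smallest radius among
\begin{equation}\label{select}
\big(\mathcal X_k^{i+1},\lambda_{\min}(Q_k^{i+1})^{-1/2}\big)\ \text{ and }\ (x_l^i,R_l^i),\ l\in\mathcal N_k^i .
\end{equation}

The bracket in (\ref{psi}) is jointly concave in $\lambda$ and the weights, so aggregation is a convex program in $2|\mathcal N_k^i|+1$ variables. Its maximum is attained and finite, because $\Psi$ is upper semicontinuous and keeping $q_k^i$ is feasible. A message consists of $O(M^2)$ real numbers. The nodes use $\delta,\omega,R_0$ and $\theta$. They do not use identifiers, out-degrees, $N$, $s$, $\pi$ or any other information about the network.

Two questions remain. When does (\ref{lin})--(\ref{select}) converge, and could any other form of cooperation be faster?

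\section{Convergence analysis}
\subsection{Assumptions and network model}
For $j<i$ we write $(l,j)\to(k,i)$ if there are nodes $l=u_j,u_{j+1},\dots,u_i=k$ with $u_t\in\mathcal N_{u_{t+1}}^t$ for $j\le t<i$. This means that what $l$ broadcasts in round $j$ can affect $k$ at time $i$.

\textbf{Assumption 2.}

(1) There is an integer $D\ge1$ such that $(l,i)\to(k,i+D)$ for all $k,l,i$.

(2) The radius $R_0$ is admissible.

On a fixed strongly connected network, $D$ can be taken to be the diameter.

Call $B\subseteq\mathcal N$ \emph{spanning} if $\sum_{l\in B}A_l^TA_l\succ0$. The set $\mathcal N$ is spanning, but no neighborhood has to be. Every spanning set contains a spanning set of at most $M$ nodes. We use the constants
\[
G\triangleq\max_k\|A_k\|+\omega R_0,\quad
\sigma^2\triangleq\min_{B}\lambda_{\min}\Big(\sum_{l\in B}A_l^TA_l\Big),
\]
where $B$ ranges over spanning sets and $\sigma>0$. Note that $s\le G$.

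\subsection{Temporal-spatial recursion for the depth}
A Newton step needs linearizations from a spanning set, all taken at points produced by the previous step. Different nodes may use different sets at different times. We count the nested steps that the network makes available.

Define the \emph{depth} $h_k^i$ by induction on $i$. It is the largest $h\ge1$ for which
\begin{equation}\label{depth}
\big\{l:\ (l,j)\to(k,i)\text{ and }h_l^j\ge h-1\text{ for some }j<i\big\}
\end{equation}
is spanning, and it is $0$ if there is no such $h$. Put
\begin{align*}
T_k(h)&\triangleq\min\{i:h_k^i\ge h\},\\
H(\varepsilon)&\triangleq\lceil\log_2\log_2(2R_0/\varepsilon)\rceil,\qquad0<\varepsilon\le R_0 .
\end{align*}
We will show that $T_k(H(\varepsilon))$ is the minimax number of rounds, up to an additive constant.

By induction, $h_k^i\le i$. The depth is nondecreasing along $\to$, because the set (\ref{depth}) can only grow. By Assumption 2(1), every node has depth at least $h$ at time $T_k(h)+D$. Since $\mathcal N$ is spanning, the smallest depth in the network rises by at least one every $D$ rounds. Therefore, for all $k,l$ and all integers $h,m\ge0$,
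\begin{equation}\label{shift}
T_k(h)\le hD,\qquad T_l(h+m)\le T_k(h)+(m+1)D .
\end{equation}

\subsection{Boundedness of the fusion loss}
A measurement may return to a node along many paths. The first lemma shows that this double counting never invalidates an error bound.

\textbf{Lemma 1.} Under Assumption 1, for all $k$ and $i$,
\[
q_k^i(x^*)\le1,\qquad\|x_k^i-x^*\|\le R_k^i\le R_0 .
\]
Moreover $R_k^i\le R_l^j$ whenever $(l,j)\to(k,i)$.

\textit{Proof}: See Appendix A.

For $Q\succ0$, let $\lambda(Q)$ be the unique maximizer in (\ref{psi}) and put $S(Q)=Q-\lambda(Q)I$. Setting the derivative in $\lambda$ to zero gives
\begin{equation}\label{stat}
\tr S(Q)^{-1}=n/\lambda(Q).
\end{equation}
The next lemma says that aggregation loses at most a factor $\nu$ of any input. It also says that $S$ cannot grow much unless $\Psi$ grows.

\textbf{Lemma 2.} Let $Q=Q_k^{i+1}$, and let $P$ be the matrix of any $q_l^i$ or $p_l^i$ with $l\in\mathcal N_k^i$. Then
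\begin{equation}\label{kw}
\tr\big(S(Q)^{-1}P\big)\le\nu,\qquad P\preceq\nu Q .
\end{equation}
If $P=Q_l^i$, then $g\triangleq\Psi(Q)-\Psi(P)\ge0$, and
\begin{equation}\label{drift}
S(Q)\preceq e^{\sqrt{3g}}S(P)\quad\text{whenever }g\le1/3 .
\end{equation}

\textit{Proof}: See Appendix A.

\subsection{Convergence under the centralized condition}
\textbf{Theorem 1.} Let Assumptions 1 and 2 hold, and let $\varepsilon\le R_0$ be admissible. Suppose that $\min_kR_k^j\le\rho$, where $\varepsilon\le\rho\le R_0$. Then $R_k^i\le\varepsilon$ for all $k$ and all
\begin{equation}\label{lintime}
i\ge j+\frac{200MD^2}{\theta^3}\ln\frac{2G\rho}{\beta(\varepsilon)} .
\end{equation}
In particular this holds with $j=0$ and $\rho=R_0$. If $\delta=0$, every $x_k^i$ converges to $x^*$.

\textit{Proof}: See Appendix B.

The network thus affects neither the guaranteed radius of convergence nor the guaranteed final accuracy. It enters the time bound only through $D$, and the conditioning of the problem enters only through a logarithm.

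\subsection{Optimal convergence behavior}
The nodes do not know which sets are spanning, and they do not compute their depths. Even so, once the radii are small, their accuracy follows the depth. Define
\begin{gather*}
K\triangleq\frac{2\sqrt M\,\nu^{D/2}}{\sigma},\qquad r_0\triangleq\min\Big\{R_0,\frac1{2K\omega}\Big\},\\
i_0\triangleq\Big\lceil\frac{200MD^2}{\theta^3}\ln\frac{4GR_0}{\omega r_0^2}\Big\rceil,\qquad c_1\triangleq(i_0+1)(D+1).
\end{gather*}

\textbf{Theorem 2.} Let Assumptions 1 and 2 hold. For every node $k$ and every admissible $\varepsilon\le R_0$,
\[
\|x_k^i-x^*\|\le R_k^i\le\varepsilon\quad\text{for all }i\ge T_k(H(\varepsilon))+c_1 .
\]

\textit{Proof}: See Appendix C.

The constant $c_1$ does not depend on $\varepsilon$ or $\delta$. It is polynomial in $M$, $D$ and $1/\theta$, and logarithmic in $G/\sigma$ and $G/(\omega R_0)$.

For the converse, a \emph{general algorithm} is any procedure of the following form. In round $i$, node $k$ reports an estimate $x_k^i$ and evaluates $(f_k,F_k)$ at one point $y_k^i\in\mathbb R^M$. Both points are measurable functions of a shared random seed and of the results of all evaluations made at pairs $(l,j)\to(k,i)$. These functions may depend on $\omega$, $R_0$, all the matrices $A_l$, and the whole past and future of the network. Messages, memory and computation are therefore unlimited.

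\textbf{Theorem 3.} Fix $\omega,R_0>0$, matrices $A_1,\dots,A_N$ for which $\mathcal N$ is spanning, and a network satisfying Assumption 2(1). There is a constant $c_2$ with the following property. For every general algorithm there is a problem satisfying Assumption 1, with $\delta=0$, $x_k^0=0$ and $F_k(x^*)=A_k$, on which with probability at least $3/4$,
\[
\|x_k^i-x^*\|>\varepsilon
\]
holds simultaneously for all $k$, all $\varepsilon\in(0,R_0]$ and all $i<T_k(H(\varepsilon))-c_2$.

\textit{Proof}: See Appendix D.

A noiseless problem satisfies every noise bound. So, under Assumption 2, Theorems 2 and 3 match to within $c_1+c_2$ rounds for every $\delta$ and every admissible $\varepsilon\le R_0$.

\subsection{The benefit of cooperation on a fixed network}
Let the network be fixed and strongly connected. Let $d(l,k)$ be the number of hops from $l$ to $k$, with the convention $d(k,k)=1$. Then (\ref{depth}) becomes $T_k(0)=0$ and
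\begin{equation}\label{game}
T_k(h+1)=\min_{B\text{ spanning}}\ \max_{l\in B}\ \big[T_l(h)+d(l,k)\big].
\end{equation}
This is the value recursion of a mean-payoff game \cite{em}. A token stands at $k$. One player names a spanning set. The other moves the token to a member $l$ of that set and is paid $d(l,k)$.

A \emph{policy} assigns a spanning set $B_k$ to each node. Its graph has an arc from $k$ to each $l\in B_k$, of length $d(l,k)$. Define
\begin{equation}\label{gamma}
\gamma\triangleq\min_{\text{policies}}\ \max_{\text{cycles}}\ \frac{\text{length of the cycle}}{\text{number of its arcs}} .
\end{equation}

\textbf{Theorem 4.} On a fixed strongly connected network, $|T_k(h)-\gamma h|\le D$ for all $k$ and $h$. Consequently, for zero-residual problems with given $A_k$ under Assumptions 1 and 2, the minimax number of rounds for accuracy $\varepsilon$ is
\[
\gamma\log_2\log_2(2R_0/\varepsilon)+O(1)
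\]
at every node. The optimal order of convergence per round is $2^{1/\gamma}$, and (\ref{lin})--(\ref{select}) attains it.

\textit{Proof}: See Appendix E.

Four examples show what the formula contains. In the last three the residuals are scalar.

\emph{1) Spanning neighborhoods.} If every neighborhood is spanning, as the update of \cite{wu} requires, take $B_k=\mathcal N_k$. Then $\gamma=1$, so the order is $2$ with one exchange per iteration.

\emph{2) No redundancy.} If $N=M\ge2$, the only spanning set is $\mathcal N$. On an undirected network a farthest pair of nodes forms a cycle, so $\gamma$ is the diameter.

\emph{3) Directed ring.} Let $m\ge M\ge2$ of the $N$ nodes carry sensors, any $M$ of which are spanning, and let $A_k=0$ elsewhere. Then
\[
\gamma=(M-1)N/m,
\]
wherever the sensors are placed. To see this, note that a cycle of sensors that winds $w$ times has length $wN$ and advances by $wm$ sensors. The policy that picks the $M$ nearest sensors upstream, counting $k$ itself, advances by at most $M-1$ sensors per arc, and its loops have length $1$. Under any policy, each sensor has an arc that advances by at least $M-1$ sensors, and following such arcs gives a cycle. Taking $M=2$ shows that every rational $\gamma\ge1$ occurs. A fusion center placed on this ring needs $N$ rounds for each round trip, so cooperation is faster by the factor $m/(M-1)$.

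\emph{4) Line and ring.} Let $M=3$ and $N\ge5$, and let any three nodes be spanning. The undirected ring has $\gamma=1$ by the first example. The line has $\gamma=4/3$. For the upper bound, let each node pick the three nodes nearest to it, itself included. Arcs of length $2$ leave only the two ends, and each is followed by at least two arcs of length $1$. For the lower bound, take any policy and follow an arc to the left whenever there is one. Otherwise there is an arc of length at least $2$ to the right, and we follow that. The resulting cycle covers the same length $X$ in each direction, with at most $X+X/2$ arcs.

\section{Conclusions}
For zero-residual problems with Lipschitz Jacobians, the local speed limit of a network with bounded crossing time is the depth recursion (\ref{depth}). Diffusion GN with greedily optimized weights attains this limit within a constant number of rounds, under the classical centralized condition on the initial guess.

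For $\delta>0$ the strategy estimates $x^*$ down to the noise level. It does not compute the exact minimizer of $\sum_k\|f_k\|^2$, and no deterministic anonymous strategy can do so on all the networks considered here (compare \cite{ht}). Indeed, let two nodes with residuals $x$ and $x-\delta$ hear each other. Now duplicate the first node, and let the second hear the two copies in turn. No node can detect the change, yet the minimizer moves from $\delta/2$ to $\delta/3$. The exact order for messages of $O(M)$ numbers, and for classes of smoother residuals, is not settled here.

\appendices
\section{Proofs of Lemmas 1 and 2}
\emph{Lemma 1.} The bounds hold at time $0$. If they hold at time $i$, then (\ref{taylor}) gives $p_l^i(x^*)\le1$ for all $l$. Hence $q_k^{i+1}(x^*)\le1$. The quadratic $q_k^{i+1}$ is nonnegative and is minimized at $\mathcal X_k^{i+1}$, so
\[
(x^*-\mathcal X_k^{i+1})^TQ_k^{i+1}(x^*-\mathcal X_k^{i+1})\le q_k^{i+1}(x^*)\le1 .
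\]
Thus every pair in (\ref{select}) describes a ball containing $x^*$. The remaining claims follow because the smallest radius is selected.

\emph{Lemma 2.} Write $S=S(Q)$ and $\lambda=\lambda(Q)$. For small $t>0$, the matrix $Q+t(P-Q)$ is a feasible combination and $\lambda$ remains feasible in (\ref{psi}). Optimality gives $\tr(S^{-1}(P-Q))\le0$. By (\ref{stat}),
\[
\tr(S^{-1}Q)=M+\lambda\tr S^{-1}=\nu .
\]
So $\tr(S^{-1}P)\le\nu$. Since $P\succeq0$, this implies $P\preceq\nu S\preceq\nu Q$.

Now let $P=Q_l^i$. It is feasible, so $g\ge0$. Put $\mu_0=\lambda(P)/\lambda$, and let $\mu_1,\dots,\mu_M>0$ be the eigenvalues of $S^{-1}S(P)$. By (\ref{stat}),
\[
n\mu_0+\sum_{m=1}^M\mu_m=\tr(S^{-1}P)\le n+M .
\]
With $\varphi(\mu)=\mu-1-\ln\mu\ge0$, it follows that
\[
g=-n\ln\mu_0-\sum_{m=1}^M\ln\mu_m\ge n\varphi(\mu_0)+\sum_{m=1}^M\varphi(\mu_m).
\]
The function $\varphi(e^{-t})=e^{-t}-1+t$ increases for $t\ge0$, exceeds $1/3$ at $t=1$, and is at least $t^2/3$ on $[0,1]$. Hence $g\le1/3$ forces $\mu_m\ge e^{-\sqrt{3g}}$ for $1\le m\le M$. This is (\ref{drift}).

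\section{Proof of Theorem 1}
Put $L=D+1$, $\rho_i=\min_kR_k^i$ and $\Psi_i=\max_k\Psi(Q_k^i)$. By Lemmas 1 and 2, $\rho_i$ is nonincreasing and $\Psi_i$ is nondecreasing.

\subsection{Progress in $L$ rounds}
We claim that
\begin{equation}\label{gain}
\rho_i>\varepsilon\quad\Longrightarrow\quad\Psi_{i+L}-\Psi_i>\frac{\theta^2}{12L}.
\end{equation}
Suppose that $\rho_i>\varepsilon$ and that the conclusion fails. The radius $\rho_i$ is admissible, since it lies between $\varepsilon$ and $R_0$. Choose $u$ with $\Psi(Q_u^i)=\Psi_i$, and put $S=S(Q_u^i)$ and $\lambda=\lambda(Q_u^i)$.

For each $k$ there is a path from $(u,i)$ to $(k,i+L)$. The $L$ increments of $\Psi$ along it are nonnegative and sum to at most $\theta^2/(12L)$. By (\ref{drift}) and the Cauchy-Schwarz inequality,
\[
S(Q_k^{i+L})\preceq e^{\theta/2}S\preceq(1+\theta)S .
\]

Put $y_k=x_k^{i+D}$. Lemma 1 gives $\|y_k-x^*\|\le R_k^{i+D}\le\rho_i$. The model $p_k^{i+D}$ is one of the inputs to $q_k^{i+L}$, so (\ref{kw}) yields
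\[
\tr\big(S^{-1}F_k^T(y_k)F_k(y_k)\big)\le(1+\theta)\nu\,\beta(\rho_i)^2 .
\]
Average over $k$ with weights $\pi_k$, and use (\ref{rank}) and (\ref{stat}):
\[
(s-\omega\rho_i)^2\,\frac n\lambda\le(1+\theta)\nu\,\beta(\rho_i)^2 .
\]
Since $\nu=(1+\theta)n$, condition (\ref{adm}) gives $\lambda\ge\rho_i^{-2}$. But (\ref{select}), or the initialization if $i=0$, gives
\[
\lambda<\lambda_{\min}(Q_u^i)\le(R_u^i)^{-2}\le\rho_i^{-2}.
\]
This contradiction proves (\ref{gain}).

\subsection{Total progress}
From (\ref{psi}),
\[
\nu\ln\big(\lambda_{\min}(Q)/2\big)\le\Psi(Q)\le\nu\ln\|Q\| .
\]
Every radius present at time $j$ equals $\lambda_{\min}(Q_l^t)^{-1/2}$ for some $l$ and some $t\le j$. Hence $\Psi_j\ge\nu\ln(1/(2\rho^2))$.

If $\rho_i>\varepsilon$, every model (\ref{lin}) formed up to time $i$ has a matrix of norm at most $G^2/\beta(\varepsilon)^2$. The initial matrices obey the same bound, because $\beta(\varepsilon)\le s\varepsilon\le GR_0$. So do all convex combinations of these matrices. Therefore
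\[
\Psi_i-\Psi_j\le2\nu\Lambda,\qquad\Lambda\triangleq\ln\frac{2G\rho}{\beta(\varepsilon)}\ge\ln2 .
\]
Together with (\ref{gain}), this shows that $\rho_{j+JL}\le\varepsilon$ for $J=\lceil24L\nu\Lambda/\theta^2\rceil$. After $D$ more rounds every radius is at most $\varepsilon$. Finally, $L\le2D$ and $\nu\le2M/\theta$ give
\[
JL+D\le\frac{192MD^2\Lambda}{\theta^3}+3D\le\frac{200MD^2\Lambda}{\theta^3}.
\]

\section{Proof of Theorem 2}
\subsection{One unit of depth}
Let $r\le r_0$, and let $B$ be a spanning set with $|B|\le M$. Suppose that each $l\in B$ has a time $j_l\ge i-D$ with $(l,j_l)\to(k,i)$ and $R_l^{j_l}\le r$. We claim that
\begin{equation}\label{step}
R_k^i\le K\beta(r).
\end{equation}

Put $y_l=x_l^{j_l}$. Apply the second inequality of (\ref{kw}) along the path from $(l,j_l)$ to $(k,i)$, starting with the input $p_l^{j_l}$. This gives
\[
F_l^T(y_l)F_l(y_l)\preceq\nu^D\beta(r)^2Q_k^i .
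\]
Since $\sqrt M\omega r\le\sigma/2$, the triangle inequality also gives
\[
\sum_{l\in B}F_l^T(y_l)F_l(y_l)\succeq(\sigma-\sqrt M\omega r)^2I\succeq\frac{\sigma^2}4I .
\]
Hence $\lambda_{\min}(Q_k^i)\ge(K\beta(r))^{-2}$, and (\ref{select}) gives (\ref{step}).

\subsection{Induction on the depth}
If $\varepsilon\ge r_0$ or $2K\delta>r_0$, then $\beta(\varepsilon)\ge\omega r_0^2/2$. Theorem 1 then gives $R_k^i\le\varepsilon$ for all $i\ge i_0$, and we are done.

Assume therefore that $\varepsilon<r_0$ and $2K\delta\le r_0$. Then $r_0$ is admissible, and by Theorem 1 all radii are at most $r_0$ from time $i_0$ on. For $h\ge1$ put
\[
r_h=\max\big\{2K\delta,\ r_02^{1-2^h}\big\}.
\]
The same formula holds for $h=0$. Since $K\omega\le1/(2r_0)$ and $r_h\le r_0$,
\begin{equation}\label{rec}
K\beta(r_h)\le\max\{2K\delta,\ r_h^2/(2r_0)\}\le r_{h+1}.
\end{equation}

We show by induction on $h$ that, for all $k$ and $i$,
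\[
h_k^i\ge i_0+h\quad\Longrightarrow\quad R_k^i\le r_h .
\]
For $h=0$ this follows from $i\ge h_k^i\ge i_0$. Suppose that $h_k^i\ge i_0+h+1$. By (\ref{depth}) there are a spanning set $B$ with $|B|\le M$ and times $j_l$ such that $(l,j_l)\to(k,i)$ and $h_l^{j_l}\ge i_0+h$ for $l\in B$. We have $i\ge i_0\ge D$. By Assumption 2(1) and the monotonicity of the depth, we may replace $j_l$ by $\max\{j_l,i-D\}$. The induction hypothesis, (\ref{step}) and (\ref{rec}) now give $R_k^i\le r_{h+1}$.

Take $h=H(\varepsilon)$, so that $r_02^{1-2^h}\le\varepsilon$. By (\ref{shift}), node $k$ has radius at most $\max\{\varepsilon,2K\delta\}$ at time $T_k(H(\varepsilon))+(i_0+1)D$. If $\varepsilon<2K\delta$, apply Theorem 1 once more with $\rho=2K\delta$. Here
\[
\frac{2G\rho}{\beta(\varepsilon)}\le4GK\le\frac{4GR_0}{\omega r_0^2},
\]
so at most $i_0$ further rounds are needed. The total is at most $T_k(H(\varepsilon))+c_1$.

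\section{Proof of Theorem 3}
The solution will be a sum of random displacements of rapidly decreasing size. Each displacement after the first can be observed only inside a small ball, whose position is the sum of the earlier ones.

\subsection{A random problem}
Fix a smooth $\chi:\mathbb R^M\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Let $c_\chi$ bound the norm of its Hessian. Put
\begin{gather*}
\mu=\min\Big\{\frac1{R_0},\frac{\omega}{c_\chi\max_k\|A_k\|}\Big\},\qquad m_h=16MND\,4^h,\\
a_0=R_0/2,\qquad b_{h+1}=a_h/m_h,\qquad a_{h+1}=\mu b_{h+1}^2 .
\end{gather*}
By induction, $b_h\le R_0/32$ and $a_h\le b_h/32$ for $h\ge1$.

Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_h$ uniform in the ball of radius $a_h$ around the origin. Put $z_h=\xi_0+\dots+\xi_{h-1}$ and $x^*=\lim_hz_h$. Define
\begin{equation}\label{hard}
f_k(x)=A_k\Big(x-\xi_0-\sum_{g\ge1}\chi\Big(\frac{x-z_g}{b_g}\Big)\xi_g\Big).
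\end{equation}

For $g\ge1$, let $U_g$ be the open ball of radius $b_g$ around $z_g$. Since $a_g+b_{g+1}\le b_g/16$, the closure of $U_{g+1}$ lies within distance $b_g/16$ of $z_g$. The balls are therefore nested, and
\begin{equation}\label{inside}
\|x^*-z_g\|\le b_g/16\qquad(g\ge1).
\end{equation}
In particular $\|x^*\|\le R_0$.

The series (\ref{hard}) and its derivative converge uniformly, because $\sum_ga_g/b_g=\mu\sum_gb_g<\infty$. By (\ref{inside}), each cutoff equals $1$ near $x^*$. So $f_k(x^*)=0$ and $F_k(x^*)=A_k$.

The second derivative of the $g$th term has norm at most $\|A_k\|c_\chi a_g/b_g^2\le\omega$. It vanishes outside the shell $b_g/2\le\|x-z_g\|\le b_g$, and these shells are disjoint. Hence every partial sum has an $\omega$-Lipschitz Jacobian on $\mathbb R^M$, and so does $f_k$. Thus Assumption 1 holds with $\delta=0$ for every outcome.

\subsection{A simulated run}
Let $f_k^{[h]}$ be (\ref{hard}) with the terms $g>h$ removed. It is determined by $\xi_0,\dots,\xi_{h-1}$ and $A_k\xi_h$. Outside $U_{h+1}$, its value and Jacobian agree with those of $f_k$.

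Run the algorithm, but answer the evaluation at each pair $(l,j)$ with $f_l^{[h]}$ for $h=h_l^j$. The depths are not random, so this simulated run is well defined.

Fix $(k,i)$ and let $h=h_k^i$. Every pair $(l,j)\to(k,i)$ has depth at most $h$. The nodes of those pairs with depth exactly $h$ do not form a spanning set, since otherwise $h_k^i\ge h+1$. So there is a nonrandom unit vector $v$ with $A_lv=0$ for all these nodes. In the simulated run, $x_k^i$ and $y_k^i$ are therefore functions of the seed, of $\xi_0,\dots,\xi_{h-1}$, and of the projection of $\xi_h$ onto $v^\perp$.

Condition on the seed and on $\xi_0,\dots,\xi_{h-1}$. For $x_k^i$ to lie in $U_{h+1}$, the coordinate $v^T\xi_h$ must fall in an interval of length $2b_{h+1}$ determined by that projection. Let $V$ be the volume of an $(M-1)$-dimensional ball of radius $a_h$, with $V=1$ if $M=1$. The set of such $\xi_h$ has volume at most $2b_{h+1}V$. The ball from which $\xi_h$ is drawn contains a double cone of volume $2a_hV/M$. Hence
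\[
\Pr\{x_k^i\in U_{h+1}\}\le Mb_{h+1}/a_h=M/m_h ,
\]
and the same bound holds for $y_k^i$.

By (\ref{shift}), at most $N(h+1)D$ pairs have depth $h$. The probability that any of these events occurs is at most
\[
\sum_{h\ge0}\frac{2MND(h+1)}{m_h}=\frac18\sum_{h\ge0}\frac{h+1}{4^h}=\frac29<\frac14 .
\]
If none occurs, every simulated answer is the true answer. By induction on time, the simulated run is then the true run on (\ref{hard}). In that case (\ref{inside}) gives
\begin{equation}\label{far}
\|x_k^i-x^*\|\ge\tfrac12b_{h+1},\quad h=h_k^i,\quad\text{for all }k,i .
\end{equation}
By Fubini's theorem, there is a fixed sequence $(\xi_h)$ for which (\ref{far}) holds with probability at least $3/4$ over the seed.

\subsection{From depth to time}
The numbers $u_h=\log_2(R_0/a_h)$ satisfy
\[
u_{h+1}=2u_h+\log_2\frac{m_h^2}{\mu R_0}.
\]
The last term is $O(h+1)$, so $2^{-h}u_h$ is bounded. Hence there is an integer $c_0\ge0$, independent of the algorithm, such that
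\[
\log_2\frac{4R_0}{b_{h+1}}=u_h+\log_2(4m_h)\le2^{h+c_0}\quad\text{for all }h .
\]
Suppose that (\ref{far}) holds and $\|x_k^i-x^*\|\le\varepsilon$. With $h=h_k^i$ we get $2R_0/\varepsilon\le4R_0/b_{h+1}$, and so $H(\varepsilon)\le h+c_0$. By (\ref{shift}),
\[
T_k(H(\varepsilon))\le T_k(h)+(c_0+1)D\le i+(c_0+1)D .
\]
This proves the theorem with $c_2=(c_0+1)D$.

\section{Proof of Theorem 4}
The argument is a standard one for monotone, additively homogeneous maps \cite{gg}. Write (\ref{game}) as $T(h+1)=\Gamma(T(h))$. The map $\Gamma:\mathbb R^N\to\mathbb R^N$ is continuous and monotone, and it commutes with adding a constant to all coordinates.

It follows that $\max_kT_k(h)$ is subadditive in $h$ and $\min_kT_k(h)$ is superadditive. By (\ref{shift}) they differ by at most $D$. Fekete's lemma gives a number $\bar\gamma$ with
\[
\min_kT_k(h)\le\bar\gamma h\le\max_kT_k(h)\quad\text{for all }h .
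\]
Thus $|T_k(h)-\bar\gamma h|\le D$, and it remains to show that $\bar\gamma=\gamma$.

For any policy, (\ref{game}) shows that $T_k(h)$ is at most the length of a longest walk of $h$ arcs from $k$ in its graph. Such a walk splits into cycles and a path of fewer than $N$ arcs. Dividing by $h$ and letting $h\to\infty$ gives $\bar\gamma\le\gamma$.

Conversely, put $w^{(m)}_k=\inf_{h\ge m}(T_k(h)-\bar\gamma h)$. These vectors are bounded and increase to a limit $w$. Monotonicity gives $\Gamma(w^{(m)})\le w^{(m+1)}+\bar\gamma$, so $\Gamma(w)\le w+\bar\gamma$. Let $B_k$ attain the minimum that defines $\Gamma(w)_k$. Then
\[
d(l,k)\le\bar\gamma+w_k-w_l\quad\text{for all }l\in B_k .
\]
Summing around any cycle of this policy shows that its mean length is at most $\bar\gamma$. Hence $\gamma\le\bar\gamma$. The remaining statements follow from Theorems 2 and 3.

\end{document}
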